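# Exact Stationarity in Online Difference-of-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local regret for difference-of-convex (DC) losses is usually measured by a proximal residual. We ask when it can be controlled in the measure that the residual stands in for, the rate of steepest feasible descent at the point played. We propose an algorithm that follows each proximal descent step by a convex *ascent* step on the active face. If the convex kinks and the constraints are polyhedral after a nondegenerate smooth map, it attains regret $O(T/w^2)$ in this exact measure with $O(Tw)$ convex programs. The bound involves neither the dimension nor any modulus of continuity for the gradient of the concave part. Without structure on the convex part, getting near an $\varepsilon$-stationary point takes $\exp(\Omega(\varepsilon^{-2}))$ convex programs. Finally, for an arbitrary non-differentiable concave part and $m$ separable piecewise-linear terms, we show that $\varepsilon$-B-stationarity has oracle complexity $\Theta(m\varepsilon^{-2})$.

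**Key words:** difference-of-convex optimization, online optimization, B-stationarity, oracle complexity

## 1. Introduction

We consider online learning with losses of the form
$$\ell_t(x)=f_t(\theta_t(x))-g_t(\theta_t(x)),$$
where $f_t,g_t$ are convex and $\theta_t$ is smooth, over a possibly non-convex region $\mathcal X$. Ji, Pang and Xu (2026) call such a function a composition of a DC function with a smooth mapping (CDCS). They call it *favorable* when $g_t$ is differentiable. For the average $\Phi_t$ of the last $w$ favorable losses, they bound the sum of squared proximal residuals by $O(T/w^2)$, using $O(Tw)$ convex programs.

As they explain, the residual is a computable substitute for
$$\operatorname{dist}\big(0,\widehat\partial\Phi_t(x)+\mathcal T_{\mathcal X}(x)^*\big).\tag{1}$$
Their error bound connects the two quantities, but it needs a Lipschitz constant for $\nabla g_t$ and hypotheses on the subgradients and multipliers at the computed point.

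The underlying difficulty is common to DC algorithms. A step matches a gradient of $g$ at the old point with a subgradient of $f$ at the new point, whereas stationarity needs both at the same point. This leaves two questions. Can (1) itself be controlled efficiently? Can differentiability of $g$ be dropped without giving up a finite-time guarantee of B-stationarity?

### 1.1. Contributions

1. We introduce a descent–ascent step and prove an error bound for it that uses no modulus of continuity of $\nabla g$ and no hypothesis on the iterates (Theorem 1). In the polyhedral nondegenerate case, the rates of Ji, Pang and Xu then hold for (1) itself (Theorem 2). Offline, we obtain an $\varepsilon$-critical point of any $\ell_1$-regularized smooth-minus-convex function from $O(\varepsilon^{-2})$ convex programs, with both subgradients taken at that point.
2. We show that some structure on the convex part is necessary. On the full favorable class, every learner that solves polynomially many convex programs has regret $\Omega(T/\log T)$ in the measure (1), even though the residual regret can be made $O(T/w^2)$ (Theorem 3).
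3. We drop differentiability of $g$ when the convex part is separable and piecewise linear in $m$ coordinates. A certified $\varepsilon$-B-stationary point is found with $O(m\varepsilon^{-2})$ expected first-order calls, and this order is optimal (Theorems 4 and 5).

The first result has two costs. The convex programs are solved exactly, and the ascent program contains the concave part itself rather than its linearization. Also, a concave term in the *constraint* must have a Lipschitz gradient, as in the error bound of Ji, Pang and Xu.

### 1.2. Organization

Section 2 gives the model, the regret measure and the algorithm. Sections 3.1–3.3 prove the error bound and its consequences. Section 3.4 proves the exponential lower bound, and Section 3.5 treats non-differentiable concave parts. Three lemmas are proved in the appendix.

### 1.3. Related work

**Online learning.** Hazan, Singh and Zhang (2017) introduced time-smoothed local regret and showed that the order $T/w^2$ is optimal for smooth losses. The composite extensions of Hallak, Mertikopoulos and Cevher (2021), Hallak (2026) and Ji, Pang and Xu (2026) use proximal residuals. We keep their reduction from online to offline optimization and replace the inner step.

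**Offline DC optimization.** For convex composite objectives, a small residual implies proximity to a nearly stationary point (Drusvyatskiy and Paquette 2019). Xu et al. (2019) obtain such conclusions for DC functions when one component has a Hölder gradient. Methods that use the proximal map of $g$ (Banert and Boţ 2019, Sun and Sun 2023) compare subgradients at different points. So does the recent constrained method of Liu, Zhang and Yang (2026), who note that a same-point residual needs more regularity. In contrast, our ascent step is confined to a face on which a subgradient of the convex part remains valid. Our structural assumption is a uniform version of the decomposability of Shapiro (2003). The modulus in our error bound is related to the facial residual functions of Lourenço (2021).

**B-stationarity.** Pang, Razaviyayn and Alvarado (2017) reach B-stationary points in the limit when $g$ is a finite maximum. Further asymptotic results are due to Feng and Yuan (2026), Le Thi, Huynh and Pham Dinh (2026) and Greenstein and Hallak (2026a). Beck and Hallak (2020) and Greenstein and Hallak (2026b) analyze searches along spanning feasible directions for smooth-minus-convex objectives, including finite-time bounds. We borrow the coordinate test from this line of work, and use a random perturbation as Feng and Yuan do. Our bound is on the exact directional derivatives, and it has a matching lower bound.

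**Lower bounds.** Kornowski and Shamir (2022) and Tian and So (2024) show that getting near stationary points of Lipschitz functions is hard for local oracles. Theorem 3 allows an oracle for arbitrary convex programs in $g$. Its proof combines hidden-direction chains (Carmon et al. 2020) with a geometrically scaled counter in the tradition of Klee and Minty (1972).

## 2. Setting

### 2.1. Preliminaries from variational analysis

We write $\|\cdot\|$ for the Euclidean norm, $J\Theta$ for a Jacobian, $\iota_{\mathcal X}$ for an indicator function and $\sigma_C$ for a support function. The tangent cone is $\mathcal T_{\mathcal X}$, its polar is $\mathcal T_{\mathcal X}^*$, and $\widehat\partial$ is the regular subdifferential.

A function $h$ is *$\beta$-semiconcave* if $\frac\beta2\|\cdot\|^2-h$ is convex. Its Clarke subdifferential $\partial h(x)$ then consists of the vectors $p$ such that, for all $y$,
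$$h(y)\le h(x)+\langle p,y-x\rangle+\tfrac\beta2\|y-x\|^2 .$$
If $g$ is convex and $L_g$-Lipschitz and $J\theta$ is $\beta_\theta$-Lipschitz, then $-g\circ\theta$ is $L_g\beta_\theta$-semiconcave.

The *slope* of $F$ at $x\in\operatorname{dom}F$ is
$$\mathsf s_F(x)=\limsup_{y\to x}\frac{(F(x)-F(y))_+}{\|x-y\|}.$$
If $F=\Phi+\iota_{\mathcal X}$ with $\Phi$ locally Lipschitz and directionally differentiable, then
$$\mathsf s_F(x)=\max\{-\Phi'(x;d):d\in\mathcal T_{\mathcal X}(x),\ \|d\|\le1\}.$$
We call $x$ *$\varepsilon$-B-stationary* if $\mathsf s_F(x)\le\varepsilon$. For favorable losses, $\Phi'(x;\cdot)$ is the support function of $\widehat\partial\Phi(x)$. Under the Slater condition of Ji, Pang and Xu, the tangent cone is convex. The minimax theorem then shows that the slope equals (1).

We use the following multiplier rule (Rockafellar and Wets 1998, Theorem 10.1 and Exercises 10.7 and 10.10). Let $k$ be locally Lipschitz, $\varphi$ closed proper convex, and $\Theta$ continuously differentiable with $J\Theta(x)$ surjective. If $x$ is a local minimizer of $k+\varphi\circ\Theta$ with finite value, then
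$$0\in\partial k(x)+J\Theta(x)^\top\partial\varphi(\Theta(x)).\tag{2}$$

### 2.2. The cost functions and the feasible region

In round $t$, the learner plays $x_t$ in a known closed set $\mathcal X$ and then observes $\ell_t$. Each loss is $L_0$-Lipschitz and satisfies $|\ell_t|\le M$ on $\mathcal X$. With $\ell_s=0$ for $s\le0$, set
$$\Phi_t=\frac1w\sum_{s=t-w+1}^t\ell_s,\qquad F_t=\Phi_t+\iota_{\mathcal X}.$$

**Definition 1.** Let $L,\beta,\varsigma>0$, $\beta_\Theta\ge0$ and $\eta\in(0,\infty]$. A function $F$ is *nondegenerate* with these constants if, on the open ball of radius $\eta$ around each point of its domain, it has a representation
$$F=h+\sigma_C\circ\Theta$$
with the following properties on that ball:

- $h$ is $L$-Lipschitz and $\beta$-semiconcave;
- $C$ is nonempty, closed and convex, and $\sigma_C$ is $L$-Lipschitz on its domain;
- $J\Theta$ is $\beta_\Theta$-Lipschitz, and $\varsigma\|u\|\le\|J\Theta^\top u\|\le\|u\|$ for all $u$.

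The learner is assumed to have access to these representations. The function $h$ collects the smooth terms and the entire concave part. The upper bound on $J\Theta$ is a normalization. Since $C$ may be unbounded, $\sigma_C\circ\Theta$ can encode constraints.

**Example 1 (Regularizers).** For $F=h+\lambda\|\cdot\|_1$, take $\Theta(x)=x$ and $C=[-\lambda,\lambda]^n$. Then $\varsigma=1$, $\beta_\Theta=0$ and $\eta=\infty$. Every other norm is handled in the same way. A polyhedral function is locally a translate of a sublinear function. By compactness, any fixed polyhedral regularizer on a polytope is therefore covered.

**Example 2 (Nonlinear kinks and constraints).** Terms $|\theta_j(x)|$ and $(\theta_j(x))_+$, and constraints $\zeta_j(x)\le0$, correspond to factors $[-1,1]$, $[0,1]$ and $[0,\infty)$ of $C$. Put the nearly active functions into $\Theta$ and the remaining loss terms into $h$. The lower bound on $J\Theta^\top$ is then a uniform linear independence constraint qualification. The region may be non-convex.

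### 2.3. Exact local regret

We measure performance by
$$\mathsf{ExReg}_T=\sum_{t=1}^T\mathsf s_{F_t}(x_t)^2 .$$
The next lemma is the time-smoothing argument of Hazan, Singh and Zhang (2017), stated for slopes.

**Lemma 1.** For $x\in\mathcal X$, we have $\mathsf s_{F_t}(x)\le\mathsf s_{F_{t-1}}(x)+2L_0/w$. For any $b_1,\dots,b_{T+1}\in\mathcal X$,
$$\sum_{t=1}^T\big(F_t(b_t)-F_t(b_{t+1})\big)\le 3MT/w .$$

*Proof.* The difference $\Phi_t-\Phi_{t-1}$ is $2L_0/w$-Lipschitz and bounded by $2M/w$. This gives the first claim. The sum equals $\sum_t(\Phi_t-\Phi_{t-1})(b_t)-\Phi_T(b_{T+1})$, and $|\Phi_T|\le MT/w$. ∎

### 2.4. The algorithm

Let $F$ be nondegenerate, and fix
$$\Lambda=5L/\varsigma,\qquad \mu\ge\beta+\Lambda\beta_\Theta+12L/\eta .$$
Given $x\in\operatorname{dom}F$, use the representation around $x$. Let $\mathbb B$ be the closed ball of radius $11L/\mu$ around $x$. For $b\in\mathbb B$ and $p\in\partial h(b)$, the model
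$$m_{b,p}(y)=h(b)+\langle p,y-b\rangle+\sigma_C(\Theta(y))+\tfrac\mu2\|y-b\|^2$$
majorizes $F$ on $\mathbb B$ and agrees with $F$ at $b$. A *descent–ascent step* from $x$ has three parts.

1. **Descend.** Take $p\in\partial h(x)$ and let $y$ minimize $m_{x,p}$ on $\mathbb B$. Let $u\in\partial\sigma_C(\Theta(y))$ be its multiplier:
$$p+J\Theta(y)^\top u+\mu(y-x)=0.\tag{3}$$
2. **Ascend.** Let $K$ be the closed convex cone $\{\xi:\sigma_C(\xi)=\langle u,\xi\rangle\}$. Let $z$ *maximize* $F-2\mu\|\cdot-y\|^2$ over $\{z\in\mathbb B:\Theta(z)\in K\}$. Take $p^+\in\partial h(z)$ and $v$ from its optimality conditions:
$$p^++J\Theta(z)^\top v=4\mu(z-y),\qquad u-v\in N_K(\Theta(z)).\tag{4}$$
3. **Descend.** Let $y^+$ minimize $m_{z,p^+}$ on $\mathbb B$.

The step returns the *candidate* $z$ and the *incumbent* $x^+$, which is whichever of $y,y^+$ has the smaller value of $F$.

**Lemma 2.** The step is well defined, with $\|z-x\|\le5L/\mu$ and $\|u\|,\|v\|\le\Lambda$. Each of $y,z,y^+$ is the unique solution of an explicit strongly convex program.

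The proof is in the appendix.

> **Algorithm 1 (Time-smoothed descent–ascent).** Choose $\gamma>0$ and $x=x_1\in\mathcal X$. For $t=1,\dots,T$:
>
> 1. Play $x_t$ and observe $\ell_t$.
> 2. Take a descent–ascent step for $F_t$ from $x$. Set $D=F_t(x)-F_t(x^+)$ and $x\leftarrow x^+$.
> 3. If $\mu D>\gamma^2$, return to line 2. Otherwise set $x_{t+1}=z$.

**Remark 1 (Why ascent helps).** Consider $\ell_1$ regularization. A tiny nonzero coordinate that is pushed toward zero makes the slope large but offers almost no decrease. After the ascent, no nonzero coordinate is pushed, apart from the proximal term. The remaining descent directions leave a kink. Subadditivity of the norm lets us follow them for a full step.

## 3. Analysis

### 3.1. An error bound at balanced points

Call $v$ *balanced at $\xi$* if $\sigma_C-\langle v,\cdot\rangle$ is constant on every segment centered at $\xi$ on which $\sigma_C$ is finite and affine. Define the nondecreasing modulus
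$$\omega(\alpha)=\sup\big\{\operatorname{dist}(v,\partial\sigma_C(\xi)):\ \partial\sigma_C(\xi)\ne\emptyset,\ v\text{ balanced at }\xi,\ \operatorname{dist}(v,C)\le\alpha\big\}.$$
It depends only on $C$.

**Lemma 3.**

(i) If $C$ is a product of intervals, then $\omega(\alpha)\le\alpha$.

(ii) If $C$ is a polyhedron, then $\omega(\alpha)\le\kappa\alpha$ for some $\kappa=\kappa(C)<\infty$.

(iii) If $\sigma_C$ is an $L$-Lipschitz multiple of the nuclear norm, then $\omega(\alpha)\le\alpha+2\sqrt{L\alpha}$.

The proof is in the appendix. We now show that a step which makes little progress has found a nearly stationary point.

**Theorem 1 (Error bound).** Let $F$ be nondegenerate, and suppose that a descent–ascent step satisfies $\mu(F(x)-F(x^+))\le\gamma^2$. Then
$$\operatorname{dist}\big(0,\ \partial h(z)+J\Theta(z)^\top\partial\sigma_C(\Theta(z))\big)\le4\gamma+\omega(7\gamma/\varsigma).\tag{5}$$
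If $h$ is differentiable at $z$, the same bound holds for $\mathsf s_F(z)$.

*Proof.* Write $D=F(x)-F(x^+)$, $s=\|z-y\|$ and $\xi=\Theta(z)$.

*The ascent is short.* Let $\mathcal L$ be $m_{x,p}$ with $\sigma_C$ replaced by $\langle u,\cdot\rangle$. Its gradient is $2\mu$-Lipschitz and vanishes at $y$ by (3). It agrees with $m_{x,p}$ wherever $\Theta\in K$, in particular at $y$ and $z$. Together with the maximality of $z$, this gives
$$F(y)+2\mu s^2\le F(z)\le\mathcal L(z)\le m_{x,p}(y)+\mu s^2\le F(x)+\mu s^2 .$$
Hence $\mu s^2\le F(x)-F(y)\le D$. With $e=4\mu(z-y)$, we obtain
$$\|e\|\le4\gamma,\qquad F(z)-F(y^+)\le2D.\tag{6}$$

*The vector $v$ is balanced at $\xi$.* The function $\sigma_C-\langle u,\cdot\rangle$ is nonnegative and vanishes at $\xi$. If it is affine on a segment centered at $\xi$, it vanishes on that segment, so the segment lies in $K$. By (4), $u-v$ is orthogonal to the segment. Thus $\sigma_C-\langle v,\cdot\rangle$ is constant there.

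*The vector $v$ is close to $C$.* Let $a=v-\Pi_C(v)$ and $\alpha=\|a\|$. Then $\alpha\le\|v-u\|\le2\Lambda$ and
$$\sigma_C(a)=\langle\Pi_C(v),a\rangle=\langle v,a\rangle-\alpha^2 .$$
We claim that $\varsigma\alpha\le7\gamma$. By (6), we may assume $\varsigma\alpha>\|e\|$. Set
$$\tau=\frac{\varsigma\alpha-\|e\|}{2\mu}\le\frac{5L}{\mu},\qquad t=\frac{\varsigma\tau}{\alpha}.$$
Follow the differential equation $\dot\chi=J\Theta(\chi)^\dagger a$ from $z$ for time $t$, where $\dagger$ denotes the pseudoinverse. Its speed is at most $\alpha/\varsigma$, so it stays in $\mathbb B$. It ends at a point $z+d$ with $\|d\|\le\tau$ and $\Theta(z+d)=\xi+ta$.

Subadditivity gives
$$\sigma_C(\xi+ta)\le\sigma_C(\xi)+t\langle v,a\rangle-t\alpha^2 .$$
Equation (4) and the smoothness of $\Theta$ give
$$\langle p^+,d\rangle=\langle e,d\rangle-\langle v,J\Theta(z)d\rangle\le\|e\|\tau-t\langle v,a\rangle+\tfrac12\Lambda\beta_\Theta\tau^2 .$$
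Adding these bounds and using $t\alpha^2=\varsigma\alpha\tau$, we find
$$F(y^+)\le m_{z,p^+}(z+d)\le F(z)-(\varsigma\alpha-\|e\|)\tau+\mu\tau^2=F(z)-\frac{(\varsigma\alpha-\|e\|)^2}{4\mu}.$$
By (6), $\varsigma\alpha\le4\gamma+\sqrt8\,\gamma\le7\gamma$, as claimed.

*Conclusion.* There is $u^+\in\partial\sigma_C(\xi)$ with $\|u^+-v\|\le\omega(7\gamma/\varsigma)$. By (4), $\|p^++J\Theta(z)^\top u^+\|\le\|e\|+\|u^+-v\|$, which proves (5).

Finally, $F\ge h+\langle u^+,\Theta\rangle$ near $z$, with equality at $z$. If $h$ is differentiable at $z$, then $\mathsf s_F(z)$ is at most the norm of the gradient of this minorant. ∎

### 3.2. Local-regret guarantee

**Theorem 2.** Suppose that all $F_t$ are nondegenerate with common constants and differentiable $h$. Let $\omega$ bound the moduli of all the representations. Then Algorithm 1 satisfies
$$\mathsf{ExReg}_T\le T\big(4\gamma+\omega(7\gamma/\varsigma)+2L_0/w\big)^2$$
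and solves at most $3T+9\mu MT/(w\gamma^2)$ convex programs.

In particular, if $\omega(\alpha)\le\kappa\alpha$ and $\gamma=\delta/w$, then
$$\mathsf{ExReg}_T\le\big((4+7\kappa/\varsigma)\delta+2L_0\big)^2\,\frac T{w^2},$$
using at most $3T+9\mu MTw/\delta^2$ convex programs.

*Proof.* Theorem 1 bounds $\mathsf s_{F_{t-1}}(x_t)$ for $t\ge2$, and $\mathsf s_{F_0}(x_1)=0$. The first part of Lemma 1 then gives the regret bound.

No step increases the value of the incumbent. Every step except the last one of a round decreases it by more than $\gamma^2/\mu$. By the second part of Lemma 1, there are at most $3\mu MT/(w\gamma^2)$ such steps. Each step solves three programs. ∎

For a fixed regularizer and region as in Example 1, the constants do not depend on $w$. If every round brings new convex kinks, they may deteriorate as $w$ grows.

### 3.3. Implications for offline optimization

**Corollary 1.** Let $F$ be nondegenerate, with $F(x)-\inf F\le\Delta$ at the starting point. Then at most $1+\mu\Delta/\gamma^2$ steps produce a point satisfying (5).

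*Proof.* Each step that violates the hypothesis of Theorem 1 decreases $F$ by more than $\gamma^2/\mu$. ∎

For example, let $F=q+\lambda\|\cdot\|_1-g$, where $q$ and $g$ are Lipschitz, $\nabla q$ is $\beta$-Lipschitz, and $g$ is convex. Take $\mu=\beta$ and $\gamma=\varepsilon/11$. After at most $1+121\beta\Delta/\varepsilon^2$ steps,
$$\operatorname{dist}\big(\partial g(z),\ \nabla q(z)+\lambda\,\partial\|z\|_1\big)\le\varepsilon .$$
This is the rate of gradient descent for smooth functions, although both DC components may be non-smooth. For the nuclear norm and $\varepsilon\le L$, Lemma 3(iii) gives $O(1+L^2\beta\Delta/\varepsilon^4)$ steps.

### 3.4. An exponential lower bound for the full favorable class

Let $F=f-g+\iota_{\mathcal X}$, where $f$ and the convex set $\mathcal X$ are known. We allow a very strong oracle. In each call, the algorithm submits any closed proper convex function $\varphi$ that is finite somewhere on $\mathcal X$. It receives a minimizer of $g+\varphi$ on $\mathcal X$, together with the value and gradient of $g$ there.

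Taking $\varphi$ to be the indicator of a feasible point gives a first-order query. We count each output or played point as such a call.

**Theorem 3.** There are absolute constants $c,c'>0$ such that, for every integer $H\ge1$, there are a dimension $n\le c'H^2$, a convex body $\mathcal X$ in the unit ball of $\mathbb R^n$, and a convex $1$-Lipschitz function $f$ with the following property.

For every randomized algorithm making at most $2^H$ calls, there is a convex, differentiable, $1$-Lipschitz function $g$ with $|f-g|\le1$ on $\mathcal X$ such that, with probability at least $0.9$, every returned point is at distance at least $c$ from the set $\{\mathsf s_F\le c/\sqrt H\}$.

To apply this online, repeat the loss $f-g$ in every round and let $w\le T/2$. A learner making $Q\ge T$ calls then has $\mathsf{ExReg}_T=\Omega(T/\log Q)$ with probability at least $0.9$. These losses are favorable, so the algorithm of Ji, Pang and Xu has residual regret $O(T/w^2)$ on them.

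**A counter.** Take a complete binary tree with levels $0,\dots,H$. Number its $N=2^{H+1}-1$ nodes in post-order, so that the root is $N$. Let $|a|$ be the level of node $a$, and set $\rho_j=20^{-j}$.

Fix smooth nondecreasing functions with bounded first and second derivatives, as follows:

- $E$ equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$;
- $A$ takes values in $[0,3]$, vanishes on $(-\infty,1]$, and has $A'\ge1$ on $[2,3]$;
- $S$ takes values in $[0,\frac12]$ and has $S'>0$.

For $\xi\in\mathbb R^N$, define recursively
$$P_a=\rho_{|a|}\big(A(\xi_a)+E(\xi_a)\big)+(1-E(\xi_a))\,U_a .$$
Here $U_a=\rho_HS(\xi_a)$ if $a$ is a leaf. If $a$ has left child $a'$ and right child $a''$, then
$$U_a=P_{a'}+E(\xi_{a'})\big(P_{a''}+E(\xi_{a''})\rho_{|a|}S(\xi_a)\big).$$
Write $P=P_N$.

**Lemma 4.** There are absolute constants $c_0,c_1>0$ such that the following hold.

(i) All partial derivatives of $P$ are nonnegative. If $\xi_N<3$, then some node $a$ has $\xi_a<3$ and satisfies either $\xi_a\le-2$ or $\partial P/\partial\xi_a\ge c_0\rho_{|a|}$.

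(ii) Along any line with $|\dot\xi_a|\le\delta_{|a|}$ for all $a$, we have $|\dot P|\le c_1\sum_j\rho_j\delta_j$ and $|\ddot P|\le c_1\sum_j\rho_j\delta_j^2$.

(iii) On the set $\{\xi:|\xi_a|<1\text{ for all }a\ge i\}$, the function $P$ does not depend on $\xi_{i+1},\dots,\xi_N$.

The proof is in the appendix.

*Proof of Theorem 3.* Set
$$\vartheta=5/c_0,\qquad R=\vartheta c_1+1,\qquad B=40\vartheta c_1R .$$
For $x=(x_0,\dots,x_H)\in(\mathbb R^k)^{H+1}$, let $\|x\|_\rho^2=\sum_j\|x_j\|^2/\rho_j$. Draw independent uniform unit vectors $u_1,\dots,u_N\in\mathbb R^k$, and put $\xi_a(x)=\langle u_a,x_{|a|}\rangle/\rho_{|a|}$. Define
$$\mathcal X=\{x:\|x_j\|\le R\rho_j\text{ for all }j\},\qquad f=\tfrac{B+1}2\|x\|_\rho^2,\qquad g=\tfrac B2\|x\|_\rho^2+\vartheta P(\xi(x)).$$
We normalize these at the end.

Let $g_i$ be $g$ with $u_{i+1},\dots,u_N$ replaced by zero. By Lemma 4(ii), every $g_i$ is $B/2$-strongly convex in $\|\cdot\|_\rho$, and
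$$|g_i-g_{i-1}|\le\vartheta c_1R\rho_{|i|}\quad\text{on }\mathcal X.\tag{7}$$

*Points of small slope have $\xi_N\ge3$.* Suppose that
$$|\langle u_a,u_b\rangle|\le1/(\vartheta c_1)\quad\text{for all }a\ne b.\tag{8}$$
Put $\lambda_a=\rho_{|a|}^{-1}\partial P/\partial\xi_a\ge0$. Lemma 4(ii) gives $\sum_{|a|=j}\lambda_a\le c_1$, and we have
$$\nabla_{x_j}(f-g)=x_j/\rho_j-\vartheta\sum_{|a|=j}\lambda_au_a .$$
If $\|x_j\|=R\rho_j$, moving this block radially inward decreases $f-g$ at rate at least $R-\vartheta c_1=1$.

If $x$ is interior and $\xi_N<3$, take the node $a$ from Lemma 4(i). Then
$$\langle\nabla_{x_{|a|}}(f-g),u_a\rangle\le\xi_a-\vartheta\lambda_a+1\le-1 .$$
Thus $\mathsf s_F(x)<1$ implies $\xi_N(x)\ge3$.

*Each call reveals at most one vector.* Run the algorithm against a simulated oracle that answers the $i$th call $\varphi_i$ using $g_i$. Let $x^i$ be its answer, and let $\hat x^i$ minimize $g_{i-1}+\varphi_i$ on $\mathcal X$. Then $\hat x^i$ is independent of $u_i$, and $x^i$ is independent of $u_a$ for $a>i$.

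A uniform unit vector $u$ satisfies $\Pr(|\langle u,y\rangle|>t\|y\|)\le2e^{-kt^2/2}$ for fixed $y$. Take $k$ to be a large absolute multiple of $H$. By a union bound over $O(N^2)$ events, with probability at least $0.9$ we have (8) and, for every call $i$,
$$|\xi_i(\hat x^i)|\le\tfrac12,\qquad|\xi_a(x^i)|\le\tfrac12\quad(a>i).$$

Strong convexity and (7) give $\frac B4\|x^i-\hat x^i\|_\rho^2\le2\vartheta c_1R\rho_{|i|}$. Therefore
$$|\xi_i(x^i)-\xi_i(\hat x^i)|^2\le8\vartheta c_1R/B<\tfrac14 .$$
On the event above, it follows that $|\xi_a(x^i)|<1$ for all $a\ge i$. By Lemma 4(iii), $g=g_i$ near $x^i$. So $x^i$ is a local minimizer of $g+\varphi_i$ on $\mathcal X$, and hence its unique global minimizer. The simulated and true runs therefore coincide.

Since $2^H<N$, every returned point has $\xi_N\le\frac12$. It is thus at distance at least $5/2$ from $\{\mathsf s_F<1\}$. By averaging, some fixed choice of the $u_a$ satisfying (8) gives this conclusion with probability at least $0.9$.

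*Normalization.* The set $\mathcal X$ lies in the ball of radius $2R$. On it, $f$ and $g$ have values $O(1)$ and gradients of norm $O(\sqrt H)$. Shrink the variables by the factor $2R$, and divide both functions by a large absolute multiple of $\sqrt H$. Then replace each function by its infimal convolution with $\|\cdot\|$. This makes it globally $1$-Lipschitz, preserves convexity and differentiability, and changes nothing near $\mathcal X$. ∎

### 3.5. B-stationarity without differentiability

When $h$ is not differentiable, (5) is a criticality condition and does not bound the slope. We now bound the slope for
$$F(x)=h(x)+\sum_{j=1}^mr_j(x_j),\qquad x\in\mathbb R^n,\quad1\le m\le n.\tag{9}$$
Here $h$ is any $\mu$-semiconcave function on $\mathbb R^n$. An oracle call returns $h(x)$ and one element of $\partial h(x)$. Each $r_j$ is a known closed convex piecewise-linear function, which may take the value $+\infty$. Its breakpoints, including the endpoints of its domain, are at least $\eta$ apart.

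**Theorem 4.** Let $0<\varepsilon\le\mu\eta$, and suppose that $F(x)-\inf F\le\Delta$ at the starting point. There is a randomized algorithm whose output is $\varepsilon$-B-stationary almost surely and whose expected number of calls is at most
$$7m\big(1+40\mu\Delta/\varepsilon^2\big).$$
If all $F_t$ have the form (9) and $\delta/w\le\mu\eta$, it gives $\mathsf{ExReg}_T\le(\delta+2L_0)^2T/w^2$ with at most $7mT(1+120\mu Mw/\delta^2)$ expected calls.

*Proof.* Set $\rho=\varepsilon/(10\mu m)$. We describe one iteration from an incumbent $x$.

*The candidate.* Take $p\in\partial h(x)$, and let $y$ minimize the majorant
$$h(x)+\langle p,y-x\rangle+\tfrac\mu2\|y-x\|^2+\textstyle\sum_jr_j(y_j).$$
Let $I$ be the set of $j\le m$ for which $y_j$ is a breakpoint. Move each coordinate $j\in\{1,\dots,m\}\setminus I$ by at most $3\rho/2$, within its interval of linearity, to distance at least $3\rho/2$ from the breakpoints. Then add a uniform random vector from the ball of radius $\rho/2$ in the coordinates outside $I$. Call the result $z$.

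We have $\|z-y\|\le2\sqrt m\rho$. The partial derivatives of the majorant outside $I$ vanish at $y$, so
$$F(z)\le F(x)+\tfrac\mu2\|z-y\|^2\le F(x)+2\mu m\rho^2.\tag{10}$$
Almost surely, the restriction of $F$ to $\{z':z'_I=y_I\}$ has a gradient $G$ at $z$. It can be read from any element of $\partial h(z)$.

*The certificate.* For each signed coordinate vector $e=\pm e_j$ with $j\in I$, define
$$\gamma_e=\Big(\frac{F(z)-F(z+\rho e)}\rho+\frac{\mu\rho}2\Big)_+ .$$
Set $\gamma_e=0$ for the other $j\le m$. For feasible $e=\pm e_j$ with $j\in I$, the function $t\mapsto F(z+te)-\mu t^2/2$ is concave on $[0,\eta]$. Hence $F'(z;e)\ge-\gamma_e$. If $\gamma_e>0$, concavity also gives
$$F(z+te)\le F(z)-\gamma_et+\mu t^2/2\qquad(\rho\le t\le\eta).\tag{11}$$
The derivative $h'(z;\cdot)$ is superadditive, and the derivative of $\sum_jr_j$ is additive across coordinates. By the Cauchy–Schwarz inequality,
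$$\mathsf s_F(z)^2\le\widehat{\mathsf s}^{\,2}:=\|G\|^2+\sum_e\gamma_e^2 .$$
With probability $1/m$, compute $\widehat{\mathsf s}$ and output $z$ if $\widehat{\mathsf s}\le\varepsilon$.

*The move.* Choose $e$ uniformly from the $2m$ signed coordinate vectors, and put $\bar\gamma_e=\min(\gamma_e,\varepsilon)$. Replace the incumbent by the best of
$$x,\qquad z-\rho G/\|G\|,\qquad z+\bar\gamma_e e/\mu,$$
omitting the second point if $G=0$.

Suppose that $\widehat{\mathsf s}>\varepsilon$. If $\|G\|>\varepsilon/2$, then by (10) the decrease is at least
$$\varepsilon\rho/2-\mu\rho^2/2-2\mu m\rho^2\ge\varepsilon^2/(40\mu m).$$
Otherwise $\sum_e\bar\gamma_e^2\ge3\varepsilon^2/4$. The decrease is at least $\bar\gamma_e^2/(2\mu)-2\mu m\rho^2$. This follows from (10) and (11) when $\bar\gamma_e\ge\mu\rho$, and the bound is negative otherwise. The expected decrease is therefore at least
$$\frac{3\varepsilon^2}{16\mu m}-\frac{\varepsilon^2}{50\mu m}\ge\frac{\varepsilon^2}{40\mu m}.$$

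*Counting calls.* The expected number of iterations with $\widehat{\mathsf s}>\varepsilon$ is at most $40\mu m\Delta/\varepsilon^2$. Every other iteration stops with probability $1/m$, so there are at most $m$ of those in expectation. An iteration uses at most five calls, plus two in expectation for the certificate.

Online, take $\varepsilon=\delta/w$, play the output in the next round, and carry the incumbent forward. Lemma 1 gives the regret bound and replaces the total decrease $\Delta$ by $3MT/w$. ∎

The factor $m$ is necessary, and so is a restriction such as separability.

**Theorem 5.** Let $\|\cdot\|_\diamond\ge\|\cdot\|$ be a norm on $\mathbb R^m$. Suppose that $e_1,\dots,e_N$ satisfy $\|e_j\|_\diamond=\|e_j\|=1$, and that the cones
$$K_j=\{x:\|x\|_\diamond<1.05\langle e_j,x\rangle\}$$
are pairwise disjoint. There are absolute constants $c,c'>0$ such that the following holds whenever $\lambda\ge c'\varepsilon$, $\mu\Delta\ge c'\varepsilon^2$ and $n$ is large enough.

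For every randomized algorithm making fewer than $cN\mu\Delta/\varepsilon^2$ calls, there are a $\mu$-semiconcave $h$ and an oracle for it such that $F=h+\lambda\|(x_1,\dots,x_m)\|_\diamond$ satisfies $F(0)-\inf F\le\Delta$, and the output fails to be $\varepsilon$-B-stationary with probability at least $1/2$.

For the $\ell_1$ norm, the signed coordinate vectors give $N=2m$, which matches Theorem 4. For the Euclidean norm, a packing of spherical caps gives $N=2^{\Omega(m)}$.

*Proof.* Write points as $(x,y)$, with $x\in\mathbb R^m$ and $y=(y^1,\dots,y^P)\in(\mathbb R^k)^P$, where $P\ge16$. Draw independent uniform indices $j_i\in\{1,\dots,N\}$ and unit vectors $u_i\in\mathbb R^k$. Put
$$\xi_i=\langle e_{j_i},x\rangle,\qquad\zeta_i=\langle u_i,y^i\rangle,\qquad\varrho=\|(x,y)\|.$$
Let $F$ be the minimum of the pieces
$$\begin{aligned}
A_0&=\|x\|_\diamond+\varrho^2/4+1,\\
A_i&=\|x\|_\diamond+\varrho^2/2+\textstyle\sum_{s<i}(15-25\zeta_s)&&(1\le i\le P+1),\\
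B_i&=A_i+100(\|x\|_\diamond-\xi_i)+\|x\|^2/2-3\xi_i&&(1\le i\le P),\\
C_i&=B_i+1-2\xi_i-\zeta_i&&(1\le i\le P).
\end{aligned}$$
For $\lambda\ge101$, the function $h=F-\lambda\|x\|_\diamond$ is a minimum of $2$-semiconcave functions, so it is $2$-semiconcave. The oracle answers from the first minimal piece in the order $A_0,A_1,B_1,C_1,A_2,\dots$, using a fixed selection of subgradients of the norm.

Every piece other than $A_0$ is at least
$$\|x\|_\diamond+\varrho^2/2-25\sqrt P\varrho-12 .$$
Since $F(0)=0$, this gives $F(0)-\inf F\le325P$. It also shows that only $A_0$ is active when $\varrho\ge101\sqrt P$.

*Locating the stationary points.* Suppose that $\mathsf s_F\le0.01$ at some point. Every active piece has slope at most $0.01$ there. Each piece is $\frac12$-strongly convex, so the point lies within $0.02$ of that piece's minimizer. For $1\le i\le P$, each of the following cases is impossible.

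- If $A_0$ is active, then $\varrho\le0.02$, so $A_1<A_0$.
- The minimizer of $C_i$ has $x=2e_{j_i}$ and $\zeta_i=1$. Near it, $C_i-A_i\ge-8.1$, whereas $A_{i+1}-A_i\le-9.5$.
- The minimizer of $B_i$ has $x=e_{j_i}$ and $\zeta_i=0$. Near it, $C_i<B_i$.
- If $A_i$ is active, then $x=0$, since otherwise its slope is at least $1$. But then $B_i$ is also active.

Hence $A_{P+1}$ is active. In particular, $\zeta_P\ge24$ and $\varrho<101\sqrt P$.

*Counting calls.* If $|\zeta_s|\le0.1$ for all $s\ge i$, then for these $s$,
$$A_{s+1}-A_s\ge12.5,\qquad\min(B_s,C_s)-A_s\ge-11.6 .$$
So all pieces after $C_i$ exceed $A_i$. If also $x\notin K_{j_i}$, then $100(\|x\|_\diamond-\xi_i)\ge5(\xi_i)_+$, and so $B_i,C_i\ge A_i$.

Simulate the oracle in phases. In phase $i$, answer from the pieces up to $A_i$ until a query has $x\in K_{j_i}$. Answer that query from the pieces up to $C_i$, and begin phase $i+1$.

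A query or output made in phase $i$ is independent of $u_i,\dots,u_P$. For large $k$, with probability at least $0.9$, all such points with $\varrho<101\sqrt P$ have $|\zeta_s|\le0.1$ for $s\ge i$. The simulated and true runs then coincide.

The cones are disjoint, so each query tests at most one value of $j_i$. Conditionally on the past, a phase therefore lasts at least $N/2$ calls with probability at least $1/2$. By the Azuma–Hoeffding inequality, fewer than $NP/8$ calls complete all $P$ phases with probability at most $e^{-P/8}<0.14$. Thus the algorithm fails with probability at least $1/2$, and averaging fixes an instance.

Finally, replace $F$ by $aF(\cdot/b)$ with $b=200\varepsilon/\mu$ and $a=100\varepsilon b$. Take $P=\lfloor\Delta/(325a)\rfloor$. ∎

## 4. Concluding remarks

The cost of exact stationarity in DC optimization depends on the geometry of the convex part. For nondegenerate polyhedral structure, one ascent step upgrades the residual guarantee to an exact one at the same rate. For an unrestricted convex part, no polynomial number of convex programs does so. For separable structure, differentiability of the concave part can be dropped at an optimal cost of a factor $m$.

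We have not treated constraints whose concave term is merely differentiable, and we do not claim that the rate for the nuclear norm is optimal.

## Appendix. Omitted proofs

### A.1. Proof of Lemma 2

*Descent.* A minimizer $y$ exists by lower semicontinuity and compactness. Comparing it with $x$ gives $\frac\mu2\|y-x\|^2\le2L\|y-x\|$. So $\|y-x\|\le4L/\mu$, and $y$ is interior to $\mathbb B$. Rule (2) gives (3), and $\varsigma\|u\|\le L+4L$.

Now replace $C$ in $m_{x,p}$ by $\{u'\in C:\|u'\|\le\Lambda\}$. The resulting function is a supremum of functions that are $(\mu-\Lambda\beta_\Theta)$-strongly convex on $\mathbb B$. The member indexed by $u$ has zero gradient at $y$ and attains the supremum there. Thus $y$ is the unique minimizer of this strongly convex function.

*Ascent.* The feasible set is compact and contains $y$. On it, $F=h+\langle u,\Theta\rangle$ is continuous, so a maximizer $z$ exists. Comparing it with $y$ gives $2\mu\|z-y\|^2\le2L\|z-y\|$. Hence $\|z-y\|\le L/\mu$ and $\|z-x\|\le5L/\mu$.

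Apply (2) with $k=-h-\langle u,\Theta\rangle+2\mu\|\cdot-y\|^2$ and $\varphi=\iota_K$. This gives (4), and $\varsigma\|v\|\le5L$.

Next consider
$$k+2\Lambda\operatorname{dist}(\Theta,K)=\max\{k+\langle\nu,\Theta\rangle:\nu\in K^*,\ \|\nu\|\le2\Lambda\}.$$
Each function in the maximum is $(4\mu-\beta-3\Lambda\beta_\Theta)$-strongly convex on $\mathbb B$. The one with $\nu=u-v$ is minimized at $z$ by (4). It attains the maximum there because $\langle\nu,\Theta(z)\rangle=0$. Thus $z$ is the unique minimizer of the displayed strongly convex function.

The argument for $y^+$ is the same as for $y$, since $\|y^+-x\|\le9L/\mu$. ∎

### A.2. Proof of Lemma 3

(i) If $\xi_j\ne0$, balance forces $v_j$ to equal the derivative of $\sigma_{C_j}$ at $\xi_j$. If $\xi_j=0$, then $\partial\sigma_{C_j}(\xi_j)=C_j$. Hence $\operatorname{dist}(v,\partial\sigma_C(\xi))=\operatorname{dist}(v,C)$.

(ii) Let $E=\partial\sigma_C(\xi)$, which is a face of $C$. If $\langle d,\cdot\rangle$ is constant on $E$, then $\sigma_C$ is affine near $\xi$ along $\pm d$, with that constant as its slope along $d$. Balance therefore gives $v\in\operatorname{aff}E$.

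Since $E=C\cap\operatorname{aff}E$, Hoffman's (1952) bound gives
$$\operatorname{dist}(v,E)\le\kappa_E\big(\operatorname{dist}(v,C)+\operatorname{dist}(v,\operatorname{aff}E)\big).$$
Take the maximum of $\kappa_E$ over the finitely many faces.

(iii) Here $C$ is an operator-norm ball of some radius $\lambda$, and distances are in the Frobenius norm. Let $\xi=U\Sigma V^\top$ be a compact singular value decomposition of rank $s$. Then $\lambda\sqrt s\le L$. Balance along $UV^\top$ gives $\langle v,UV^\top\rangle=\lambda s$.

For $\bar v=\Pi_C(v)$, it follows that $\langle\bar v,UV^\top\rangle\ge\lambda s-\alpha\sqrt s$. Thus
$$\|\bar vV-\lambda U\|^2\le2\lambda^2s-2\lambda\langle\bar v,UV^\top\rangle\le2L\alpha,$$
and likewise $\|U^\top\bar v-\lambda V^\top\|^2\le2L\alpha$.

The matrix $v'=\lambda UV^\top+(I-UU^\top)\bar v(I-VV^\top)$ lies in $\partial\sigma_C(\xi)$. Moreover,
$$\bar v-v'=(\bar vV-\lambda U)V^\top+U(U^\top\bar v-\lambda V^\top)(I-VV^\top)$$
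is a sum of two orthogonal terms. So $\|\bar v-v'\|\le2\sqrt{L\alpha}$. ∎

### A.3. Proof of Lemma 4

Induction from the leaves gives $0\le U_a\le\rho_{|a|}$ and $0\le P_a\le5\rho_{|a|}$.

(i) We have
$$\frac{\partial P_a}{\partial\xi_a}=\rho_{|a|}A'(\xi_a)+E'(\xi_a)(\rho_{|a|}-U_a)+(1-E(\xi_a))\frac{\partial U_a}{\partial\xi_a},$$
and all three terms are nonnegative. Also, $P_a$ is nondecreasing in $P_{a'}$, $P_{a''}$, $E(\xi_{a'})$ and $E(\xi_{a''})$. This proves monotonicity.

Suppose that $\xi_N<3$, and walk down from the root. Stop at $a$ if $\xi_a\ge2$, if $a$ is a leaf, or if both children have coordinate at least $3$. Otherwise move to the leftmost child with coordinate below $3$.

The final node $a$ has $\xi_a<3$. Its proper ancestors have $E=0$, and every left sibling passed on the way has $E=1$. Thus $P_a$ enters $P$ with coefficient one, and $\partial P/\partial\xi_a\ge\partial P_a/\partial\xi_a$. The latter is at least $\rho_{|a|}$ if $\xi_a\ge2$, and at least $\rho_{|a|}S'(\xi_a)$ otherwise. Take $c_0=\min\{1,\min_{[-2,2]}S'\}$.

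(ii) For an internal node $a$ on level $j$, expanding $P_{a'}$ and $P_{a''}$ gives
$$U_a=\pi'U_{a'}+\pi''U_{a''}+\rho_jW(\xi_a,\xi_{a'},\xi_{a''}).$$
Here $\pi'=1-E(\xi_{a'})$ and $\pi''=E(\xi_{a'})(1-E(\xi_{a''}))$, so $\pi'+\pi''\le1$. The function $W$ is fixed and has bounded first and second derivatives.

Let $D_j$ and $D_j'$ be the maxima of $|\dot U_a|$ and $|\ddot U_a|$ on level $j$. Set $D_{H+1}=D'_{H+1}=\delta_{H+1}=0$. For an absolute constant $c$,
$$\begin{aligned}
D_j&\le D_{j+1}+c(\rho_j\delta_j+\rho_{j+1}\delta_{j+1}),\\
D'_j&\le D'_{j+1}+c\,\delta_{j+1}D_{j+1}+c(\rho_j\delta_j^2+\rho_{j+1}\delta_{j+1}^2).
\end{aligned}$$
Hence $D_j=O(\sum_{i\ge j}\rho_i\delta_i)$, which gives the bound on $\dot P$. The second recursion gives $|\ddot P|=O(\sum_{j\le i}\rho_i\delta_i\delta_j)$. Finally,
$$\sum_{j\le i}\rho_i\delta_i\delta_j\le\frac12\sum_{j\le i}20^{-(i-j)/2}\big(\rho_i\delta_i^2+\rho_j\delta_j^2\big)=O\Big(\sum_j\rho_j\delta_j^2\Big).$$

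(iii) When $|\xi_a|<1$, this coordinate enters $P$ only through $S(\xi_a)$. For $a>1$, the coefficient of that term contains the factor $E(\xi_{a-1})$. Indeed, if $a$ is internal, then $a-1$ is its right child. If $a$ is a leaf, then $a-1$ is the left sibling of the lowest right child on the path from the root to $a$. On the given set, this factor vanishes for every $a>i$. ∎
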